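# Bearings and optical flow suffice for global collision-free formation control of finite-size agents under mutual sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any number of double-integrator agents of finite size can reach a formation safely without measuring distances or velocities and without communicating. The agents move in obstacle-free space of dimension at least two. They measure bearings, bearing rates and the divergent flow, exactly and in frames of common orientation. Sensing is mutual: it starts from a connected graph, and agents that come close become neighbors permanently. The leader's acceleration is known up to an integrable error. We give an explicit controller with two scalar states per neighbor. For all positive gains and every collision-free initial state, all pairs stay uniformly beyond the safety distance, the inputs are bounded, and the bearings of neighbors converge to their desired values. On a bearing rigid graph, the desired shape is reached at a finite scale that depends on the initial state. If the leader's acceleration is known, one range measurement in the whole team suffices to impose any collision-free scale. A planar example shows that simply adding barrier feedback to a standard bearing law can produce a stable deadlock.

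## I. INTRODUCTION

A camera tells a robot in which direction its neighbors lie and how their images move, but not how far away they are. Bearing-based formation control was developed for this situation, and global or almost global convergence is known for several of its laws [2]–[4]. These results treat the agents as points. Collisions are excluded by assumption or by a restriction on the initial error, and recent work still describes the no-collision assumption as standard [5].

Methods that enforce a positive safety distance usually rely on metric information, and they must deal with deadlock. Barrier-function filters [6] can stall the team away from its goal [7]. The navigation function of [8] is centralized and restricts the goal positions. The hybrid controller of [9] removes that restriction but is also centralized. Distributed designs based on barrier Lyapunov functions, such as [10], use relative positions.

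Tang, Cunha, Hamel and Silvestre [1] showed that the *divergent flow*, the logarithmic rate of change of the gap between two agents, acts as a dissipative barrier. Their result concerns a directed chain. Each agent avoids its predecessor, and the formation converges to the desired configuration or to one of finitely many unstable ones. Their barrier signal is visual, but their nominal controller needs relative positions and velocities. Among related visual designs, [11] coordinates headings from bearings, optical flow and time to collision, and [12] stabilizes formations of identical discs locally from subtended angles.

This leaves a basic question: can the whole task, with safety for all pairs and no deadlock, be done from bearings and optical flow? We answer it positively for translating formations with exact, mutual and persistent sensing (Assumptions 1 and 2).

1. Without any range measurement, every safe initial state leads safely to the desired bearings (Theorem 1). There is no condition on the number of agents, the spacing of the desired shape or the size of the gains.
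2. On a bearing rigid graph with known leader acceleration, one range measurement gives the exact desired formation, again from every safe initial state (Theorem 2).

To our knowledge, these are the first global results of this kind for agents of finite size. They do not contain those of [1], which allow one-way sensing and rotating formations.

The design keeps the formation forces orthogonal to the lines of sight. Such forces do no work when a group of agents dilates, whereas a dilation opens every contact in the group. A group therefore cannot stay jammed. The difficulties are to give these forces an energy function without knowing any distance, and to prove that the team does not expand forever.

Several ingredients are borrowed. Orthogonal bearing forces, and their pairing with the current and desired configurations, come from the first-order law of Zhao and Zelazo [2]. Bearing-rate damping comes from [3], and integration of the divergent flow from [1], [13]. The logarithmic potential on the sphere is modeled on [14]. The safety argument is related to no-contact results for lubricated particles [15], and the confinement argument to heavy-tail flocking estimates [16].

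Section II fixes the notation. Section III presents the controller and the main results, Section IV gives the deadlock example, and Section V concludes. Proofs are in the Appendix.

## II. PRELIMINARIES ON GRAPHS AND BEARINGS

There are $n\ge2$ agents in $\mathbb R^m$, $m\ge2$, and agent 1 is the leader. For a unit vector $g$, let $\pi_g=I-gg^\top$.

A stacked vector $x=(x_2,\dots,x_n)$ is always completed by $x_1=0$. An edge of an undirected graph is written $a=(i,j)$ with $i>j$, and $x_a:=x_i-x_j$. If the graph is connected, then $\sum_a\|x_a\|$ is a norm of $x$.

The desired shape is given by distinct points $p_1^*,\dots,p_n^*$. Set
$$q_i^*=p_i^*-p_1^*,\qquad \ell_{ij}^*=\|p_i^*-p_j^*\|,\qquad g_{ij}^*=(p_i^*-p_j^*)/\ell_{ij}^* .$$
A graph is called *bearing rigid* if the only $x$ with $\pi_{g_a^*}x_a=0$ on all edges are the multiples of $q^*$. This is infinitesimal bearing rigidity in the sense of [2]. The complete graph has this property whenever the desired points are not collinear.

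## III. RANGE-FREE FORMATION CONTROL WITH COLLISION AVOIDANCE

The agents obey
$$\dot p_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$
Let $q_i=p_i-p_1$, $e_{ij}=p_i-p_j$, $\ell_{ij}=\|e_{ij}\|$ and $g_{ij}=e_{ij}/\ell_{ij}$. For a safety distance $r>0$, the gap and the divergent flow are, as in [1],
$$d_{ij}=\ell_{ij}-r,\qquad \phi_{ij}=\dot d_{ij}/d_{ij}. \tag{2}$$
A state is *safe* if $d_{ij}>0$ for all pairs. The controller will not use the value of $r$. We write $c_{ij}=g_{ij}^\top g_{ij}^*$.

**Assumption 1.** Each pair has a detection range $\Delta_{ij}=\Delta_{ji}\in(0,\infty]$, unknown to the agents. The pair becomes *linked* at the first time $t_{ij}\ge0$ at which $d_{ij}\le\Delta_{ij}$, and it stays linked. Linked agents measure $g_{ij}$, $\dot g_{ij}$ and $\phi_{ij}$ in frames of common orientation, and they know $g_{ij}^*$. The pairs with $\Delta_{ij}=\infty$ form a connected graph $\mathcal G_0$.

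Thus $\mathcal G_0$ may be sparse, and the other ranges may be arbitrarily short. We number the followers so that $(2,1)$ is an edge of $\mathcal G_0$.

**Assumption 2.** The leader moves independently. The followers know a reference acceleration $u_1^*$. Both $u_1$ and $u_1^*$ are bounded and piecewise continuous, and $\int_0^\infty\|u_1-u_1^*\|\,dt<\infty$.

For example, $u_1^*=0$ is allowed if the leader maneuvers for a while and then keeps an unknown constant velocity.

**Problem 1.** Using these measurements, find inputs for the followers such that every safe initial state gives a solution that remains safe, with $v_i-v_1\to0$ for all agents and $g_{ij}\to g_{ij}^*$ for all linked pairs.

For $i\ge2$ and positive gains $k_p,k_v,k_o,k_\rho$, we propose
$$u_i=u_1^*+\sum_{j\text{ linked to }i}F_{ij}+u_i^s,\qquad F_{ij}=k_pb_{ij}-k_v\dot g_{ij}-k_og_{ij}f^B_{ij}, \tag{3}$$
where
$$b_{ij}=\frac{\pi_{g_{ij}}g_{ij}^*}{(\eta_{ij}+\rho_{ij})(1+c_{ij})},\qquad
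f^B_{ij}=\begin{cases}\phi_{ij},&\phi_{ij}\le0,\\ \min(1,\eta_{ij})\,\phi_{ij},&\phi_{ij}>0.\end{cases} \tag{4}$$
The two states of a link start from $\eta_{ij}=\rho_{ij}=1$ at time $t_{ij}$ and obey
$$\dot\eta_{ij}=\phi_{ij}\eta_{ij},\qquad \dot\rho_{ij}=k_\rho\,\rho_{ij}\,b_{ij}^\top\dot g_{ij}. \tag{5}$$
Both ends of a link compute the same states, so $F_{ji}=-F_{ij}$ without communication. The last term of (3) is an optional scale regulator:
$$u_2^s=-\varepsilon h\,g_{21},\quad u_i^s=0\ \ (i\ge3),\qquad \varepsilon=\frac{k_s}{1+t},\quad h=\tanh(\ell_{21}-\ell_{21}^*), \tag{6}$$
with $k_s\ge0$. When $k_s=0$, no distance is used.

The state $\eta_{ij}$ is the gap in units of the unknown gap $d_{ij}(t_{ij})$. The state $\rho_{ij}$ is an adaptive substitute for $r$ in the same units, and it need not approach the true value. For approaching agents, $f^B$ is the barrier of [1]. Its pull on separating agents is weakened at small gaps, so that close agents do not stick together.

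The term $b_{ij}$ is undefined when $g_{ij}=-g_{ij}^*$. The following rule covers a link created in exactly that position.

*Start-up rule.* Fix vectors $\zeta_{ij}=-\zeta_{ji}$ orthogonal to $g_{ij}^*$ whose norms, for different pairs, are different powers of $1/2$. A link becomes *active* at the first of the instants $t_{ij}+1-2^{-k}$, $k=0,1,\dots$, at which $g_{ij}\ne-g_{ij}^*$. Until then, $\rho_{ij}$ is held at 1, and $b_{ij}$ is replaced by $(-1)^{\lfloor k/2\rfloor}\zeta_{ij}$ between instants $k$ and $k+1$.

Ordinarily a link is active at once. If $\mathcal G_0$ is complete, the rule intervenes only for initial states in a set of measure zero.

The first lemma establishes safety and the basic bounds.

**Lemma 1.** *Consider (1)–(6) with the start-up rule and $k_s\ge0$, under Assumptions 1 and 2. For every safe initial state:*

1. *There is a unique solution. It exists and is safe for all $t\ge0$. After some time $T_0$, the set of links is constant and all links are active.*
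2. *On $[T_0,\infty)$, $\dot q$ is bounded. For every link $a$, the quantities $\rho_a$, $1/\rho_a$ and $1/(1+c_a)$ are bounded, and $\|\dot e_a\|^2/\ell_a$ is integrable.*

The second lemma excludes deadlock: a bearing error can persist only between agents that move arbitrarily far apart.

**Lemma 2.** *In the setting of Lemma 1, let $a$ be a link and let $t_k\to\infty$. If $\ell_a(t_k)$ is bounded, then $c_a(t_k)\to1$.*

The third lemma excludes that remaining possibility.

**Lemma 3.** *In the setting of Lemma 1, suppose that $k_s=0$ or that $\mathcal G_0$ is bearing rigid. Then $q$ is bounded, $\dot q\to0$, and $g_a\to g_a^*$ for every link.*

The lemmas are proved in Appendices B–D.

### A. Formation control without range measurements

**Theorem 1.** *Consider (1)–(6) with the start-up rule and $k_s=0$, under Assumptions 1 and 2. For all positive $k_p,k_v,k_o,k_\rho$ and every safe initial state:*

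1. *$\inf_{t\ge0}d_{ij}(t)>0$ for all pairs, and the inputs and controller states are bounded.*
2. *$v_i-v_1\to0$ for all $i$, and $q$ converges to a configuration $q^\infty$ in which every linked pair has its desired bearing. If $\mathcal G_0$ is bearing rigid, then $q^\infty=sq^*$ for some $s>0$.*
3. *If $u_1=u_1^*$ after some time, then $q-q^\infty$ and $\dot q$ decay exponentially.*

The proof is in Appendix E. The margin, the input bound, the rate and the scale $s$ depend on the initial state. In particular, the input is large when a link is activated with a bearing nearly opposite to the desired one. The usual topological obstruction to global stabilization by continuous feedback does not apply, because the law is singular at these opposite bearings and includes the start-up rule.

### B. Prescribed scale with a single range measurement

Suppose now that agent 2 also measures its distance to the leader. A persistent inward pull could hold the team in a jam. The gain in (6) therefore tends to zero, but slowly enough to correct the scale.

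**Theorem 2.** *Consider (1)–(6) with the start-up rule and $k_s>0$, under Assumptions 1 and 2. Suppose that $\mathcal G_0$ is bearing rigid, that $\ell_{ij}^*>r$ for all pairs, and that $u_1=u_1^*$. For all positive gains and every safe initial state:*

1. *$\inf_{t\ge0}d_{ij}(t)>0$ for all pairs, and the inputs and controller states are bounded.*
2. *$p_i-p_1\to p_i^*-p_1^*$ and $v_i-v_1\to0$ for all $i$.*

The proof is in Appendix F. No exponential rate is claimed here.

## IV. A DEADLOCK OF THE DIRECT DESIGN

One might instead add the barrier of [1] to a gradient bearing law of the type used in [3]:
$$u_i=u_1+\sum_{j\ne i}\big[k_{ij}(g_{ij}^*-g_{ij})-k_v\dot g_{ij}-k_og_{ij}\phi_{ij}\big],\qquad k_{ij}=k_{ji}>0. \tag{7}$$
The first term has the radial component $-k_{ij}(1-c_{ij})$, so bearing errors compress the team.

**Proposition 1.** *Let $m=2$, $n=3$, $r=1$, $k_{21}=1/4$, $k_{31}=k_{32}=1$, and*
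$$p_1^*=(1,0),\qquad p_2^*=(-1,0),\qquad p_3^*=(0,1).$$
*For all $k_v,k_o>0$, there is a nonempty open set of safe initial states from which (7) does not converge to the desired bearings.*

The proof is in Appendix G. By Theorem 1, the controller (3) succeeds from all these states.

## V. CONCLUSION

Under mutual and persistent sensing, bearings and optical flow are enough to bring agents of finite size from any safe state to a desired shape, with no collision and no deadlock. The analysis assumes exact measurements, no input limits and enough room to expand. It does not cover occlusions, one-way sensing or rotating formations. Measurement noise is the main open issue, since it would make the two copies of the states (5) drift apart.

## APPENDIX

The positive constants $C$ and $\kappa$ may change from line to line. They may depend on the solution but not on time. Sums over $a$ run over the current links.

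### A. Closed-loop identities

Let $\delta_a=d_a(t_a)>0$. By (5), $d_a=\delta_a\eta_a$. Put $\xi_i=u_1^*-u_1$ for $i\ge2$. For links that are not yet active, we include the terms $\pm k_p\zeta_{ij}$ in $\xi_i$ and set $b_a=0$. Since $F_{ji}=-F_{ij}$, every stacked vector $x$ satisfies
$$x^\top\ddot q=\sum_ax_a^\top F_a+x^\top\xi-\varepsilon h\,x_2^\top g_{21}. \tag{8}$$

*The barrier.* Let $\psi_a=\eta_a$ if $\eta_a\le1$, and $\psi_a=1+\ln\eta_a$ otherwise. Then
$$f_a^B=\dot\psi_a-\lambda_a,\qquad \dot\psi_a=\frac{\dot d_a}{\max(d_a,\delta_a)},\qquad \lambda_a=\max(1-\eta_a,0)\max(-\phi_a,0). \tag{9}$$
Thus $\lambda_a\ge0$, and $\lambda_a>0$ only if $d_a<\delta_a$ and $\dot d_a<0$. Integrating $\phi_a\ge f_a^B$, with $\psi_a\ge0$ and $\psi_a(t_a)=1$, gives
$$d_a(t)\ge\delta_a\exp\Big(-1-\int_{t_a}^t\lambda_a\Big). \tag{10}$$
Since $\dot e_a=\dot d_ag_a+\ell_a\dot g_a$ and $\max(d_a,\delta_a)\le C\ell_a$, the dissipation satisfies
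$$D:=\sum_a\big(k_v\ell_a\|\dot g_a\|^2+k_o\dot d_af_a^B\big)\ge\kappa\sum_a\frac{\|\dot e_a\|^2}{\ell_a}. \tag{11}$$

*Energy.* For an active link, define
$$U_a=\delta_a\ln\frac2{1+c_a}+\frac r{k_\rho}H\Big(\frac{\delta_a\rho_a}r\Big),\qquad H(z)=z-1-\ln z\ge0 .$$
Write $\ell_a=\delta_a(\eta_a+\rho_a)+(r-\delta_a\rho_a)$. Then (4) and (5) give
$$b_a^\top\dot e_a=\ell_ab_a^\top\dot g_a=\frac{\delta_a\dot c_a}{1+c_a}+\frac{(r-\delta_a\rho_a)\dot\rho_a}{k_\rho\rho_a}=-\dot U_a .$$
Let $Z=\ln\cosh(\ell_{21}-\ell_{21}^*)$ and
$$\mathcal L=\tfrac12\|\dot q\|^2+\varepsilon Z+k_p\sum_{a\text{ active}}U_a .$$
Taking $x=\dot q$ in (8), we obtain
$$\dot{\mathcal L}=-D+\dot\varepsilon Z+\xi^\top\dot q\le-D+\|\xi\|\sqrt{2\mathcal L}. \tag{12}$$

*Dilation.* Define
$$\Phi_a(\ell)=\int_0^\ell\frac{z\,dz}{\max(z-r,\delta_a)},\qquad P=q^\top\dot q+k_o\sum_a\Phi_a(\ell_a).$$
Each $\Phi_a$ is strictly increasing, and $\Phi_a(\ell)\ge\ell-C$. Both $b_a$ and $\dot g_a$ are orthogonal to $e_a$, so $x=q$ in (8) gives
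$$\dot P=\|\dot q\|^2+k_o\sum_a\ell_a\lambda_a+q^\top\xi-\varepsilon h\ell_{21}. \tag{13}$$

*Desired shape.* An active link satisfies $g_a^{*\top}b_a=(1-c_a)/(\eta_a+\rho_a)$. Define
$$Q=q^{*\top}\dot q+\sum_a\ell_a^*c_a(k_v+k_o\psi_a).$$
When all links are active, $x=q^*$ in (8) gives
$$\dot Q=\sum_a\ell_a^*\Big(k_p\frac{1-c_a}{\eta_a+\rho_a}+k_oc_a\lambda_a+k_o\psi_a\dot c_a\Big)+q^{*\top}\xi-\varepsilon h\ell_{21}^*c_{21}. \tag{14}$$

### B. Proof of Lemma 1

*Item 1).* Call the creation or activation of a link an *event*. There are at most $n(n-1)$ events. Between events, the closed loop is locally Lipschitz in the state on the domain where $d_a,\eta_a,\rho_a>0$ for all links and $c_a>-1$ for all active links. The forcing $\xi$ is bounded.

Consider a bounded interval of existence with no event in its interior. By (12), $\mathcal L$ is bounded there. This bounds $\dot q$, $q$, $\eta_a$, $\rho_a$ and $1/\rho_a$, as well as $1/(1+c_a)$ for active links. Hence $P$ is bounded, and (13) shows that each $\lambda_a$ has a finite integral. By (10), the gaps of the links stay away from zero.

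The state therefore stays in a compact subset of the domain, and the solution continues uniquely. At an event, the state belongs to the new domain by construction. Unlinked pairs are safe because $d_{ij}>\Delta_{ij}$.

It remains to show that the start-up rule terminates. Suppose it does not. Let $\tau$ be the earliest creation time of a link that fails all its tests, and let $\mathcal I$ be the set of such links created at $\tau$. The solution exists on $[0,\tau+1)$. By the bounds above, the state has a limit in the domain as $t\uparrow\tau+1$. Set
$$z=\sum_{a\in\mathcal I}\zeta_a^\top e_a=x^\top q,\qquad x_i=\sum_{j:\{i,j\}\in\mathcal I}\zeta_{ij}\quad(i\ge2).$$
In a nonempty sum defining $x_i$, the largest norm exceeds the sum of the others. Hence $x\ne0$.

The function $z$ vanishes at every test instant $\tau_k=\tau+1-2^{-k}$. On $(\tau_k,\tau_{k+1})$,
$$\ddot z=(-1)^{\lfloor k/2\rfloor}k_p\|x\|^2+\beta(t),$$
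where $\beta$ collects all other terms. It has a finite limit as $t\uparrow\tau+1$, because there are finitely many events and the start-up terms of later links are constant just before $\tau+1$. So, for all large $l$ of one parity, $\ddot z$ has a strict constant sign almost everywhere on $[\tau_{2l},\tau_{2l+2}]$. This is impossible, since $z$ has three zeros on that interval. Item 1) follows.

*Item 2).* After $T_0$, the forcing $\xi$ is integrable. By (12), $\mathcal L$ is bounded and $D$ is integrable. The claims follow from the definition of $\mathcal L$ and from (11). ∎

From now on $t\ge T_0$. Item 2), the inequalities $r\le\ell_a\le2\|q\|$, and connectivity give
$$\kappa\ell_a\le\eta_a+\rho_a\le C\ell_a,\quad \|b_a\|\le\frac C{\ell_a},\quad \|\dot g_a\|+|\dot\psi_a|\le C\frac{\|\dot e_a\|}{\ell_a},\quad \|\dot q\|^2\le C\|q\|D. \tag{15}$$

### C. Proof of Lemma 2

Suppose that a link $a_0$ has bounded length along $t_k\to\infty$ and that $1-c_{a_0}(t_k)\ge\gamma>0$. Pass to a subsequence along which the length of each link either is bounded or tends to infinity. Let $\mathcal C$ be the vertex set of the component containing $a_0$ in the graph of links of bounded length. Put $I_k=[t_k,t_k+1]$.

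Relative velocities are bounded. A link with exactly one end in $\mathcal C$ therefore has length tending to infinity uniformly on $I_k$. For such a link, $\lambda_a=0$ eventually, and (15) gives $F_a\to0$ uniformly on $I_k$.

A link with both ends in $\mathcal C$ has bounded length on $I_k$. Call it *internal*. By Lemma 1, internal links satisfy
$$\int_{I_k}\|\dot e_a\|\,dt\to0. \tag{16}$$

Choose $\mu$ with $\mu r>\max_a\ell_a^*$. Define the constant stacked vector $x^k$ by
$$x_i^k=q_i^*+\mu q_i(t_k)-\bar x^k\quad(i\in\mathcal C),\qquad x_i^k=0\quad(i\notin\mathcal C).$$
Here $\bar x^k=0$ if the leader belongs to $\mathcal C$. Otherwise $\bar x^k$ is chosen so that $\sum_{i\in\mathcal C}x_i^k=0$. In both cases $x_1^k=0$ and the sequence $x^k$ is bounded. Moreover,
$$x^{k\top}\dot q=\sum_{i\in\mathcal C}x_i^{k\top}(\dot q_i-\dot q_{i_0}),$$
where $i_0=1$ in the first case and $i_0$ is any member of $\mathcal C$ in the second. Let $\chi_k(t)=(t-t_k)(t_k+1-t)$. Since internal links connect $\mathcal C$, (16) implies
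$$\int_{I_k}\chi_k\,x^{k\top}\ddot q\,dt=-\int_{I_k}\dot\chi_k\,x^{k\top}\dot q\,dt\to0. \tag{17}$$

We now evaluate the same integral by (8). The terms in $\xi$ and $\varepsilon$, and those of links leaving $\mathcal C$, contribute $o(1)$. For an internal link, (16) gives $x_a^k=\ell_a^*g_a^*+\mu e_a(t)+o(1)$ uniformly on $I_k$. Hence, for large $k$,
$$x_a^{k\top}g_a\ge\mu r-\ell_a^*-o(1)\ge0,\qquad x_a^{k\top}b_a=\ell_a^*\frac{1-c_a}{\eta_a+\rho_a}+o(1).$$
The terms in $\lambda_a$ are thus nonnegative. The terms in $\dot g_a$ and $\dot\psi_a$ contribute $o(1)$ by (15) and (16). Therefore
$$\int_{I_k}\chi_k\,x^{k\top}\ddot q\,dt\ge k_p\ell_{a_0}^*\int_{I_k}\chi_k\frac{1-c_{a_0}}{\eta_{a_0}+\rho_{a_0}}\,dt-o(1)\ge\kappa\gamma-o(1).$$
This contradicts (17). ∎

### D. Proof of Lemma 3

*Step 1: eliminating the contact terms.* By Lemma 2, for large $t$ we have $c_a\ge1/2$ whenever $d_a\le\delta_a$, and hence whenever $\lambda_a>0$. Choose $M\ge1$ with $M\ell_a^*\ge2(r+\delta_a)$ for all links. Then, for large $t$,
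$$\ell_a\lambda_a\le M\ell_a^*c_a\lambda_a .$$
Next, $|\dot c_a|\le\sqrt{2(1-c_a)}\,\|\dot g_a\|$ and $\psi_a^2\le C\|q\|$. Young's inequality, (11) and (15) give
$$k_o\psi_a|\dot c_a|\le\frac{k_p}2\frac{1-c_a}{\eta_a+\rho_a}+\frac{k_o^2}{k_p}\psi_a^2(\eta_a+\rho_a)\|\dot g_a\|^2\le\frac{k_p}2\frac{1-c_a}{\eta_a+\rho_a}+C\|q\|D .$$
Combining (13)–(15), we find for large $t$
$$\frac d{dt}(P-MQ)\le C\|q\|(D+\|\xi\|)-\kappa\sum_a\frac{1-c_a}{\ell_a}-\varepsilon h\,(\ell_{21}-M\ell_{21}^*c_{21}). \tag{18}$$

*Step 2: the scale regulator.* We claim that there are $T_1$ and $R_1$ such that
$$\frac d{dt}(P-MQ)\le C\|q\|(D+\|\xi\|)\qquad\text{when }t\ge T_1,\ \|q\|\ge R_1. \tag{19}$$
If $k_s=0$, or if $\ell_{21}\ge M\ell_{21}^*$, the last term of (18) is nonpositive and (19) follows.

Otherwise that term is at most $C\varepsilon$, and $\mathcal G_0$ is bearing rigid. Rigidity makes $\|x_2\|+\sum_a\|\pi_{g_a^*}x_a\|$ a norm. Since $\ell_{21}<M\ell_{21}^*$, for $\|q\|\ge R_1$ with $R_1$ large we obtain
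$$\kappa\|q\|^2\le\sum_a\|\pi_{g_a^*}e_a\|^2\le2\sum_a\ell_a^2(1-c_a)\le C\|q\|^3\sum_a\frac{1-c_a}{\ell_a}.$$
The middle term of (18) is then at most $-\kappa/\|q\|$. By (15), $\frac d{dt}\|q\|^{1/2}\le C\sqrt D$. Since $D$ is integrable, this gives $\|q\|=o(t)$. Hence $\kappa/\|q\|\ge C\varepsilon$ for large $t$, which proves (19).

*Step 3: boundedness.* Suppose that $q$ is unbounded. Fix $T\ge T_1$ and let $R_2=\max(R_1,\|q(T)\|)$. For $R>R_2$, let $t_R$ be the first time after $T$ at which $\|q\|=R$. Let $t_R'$ be the last time in $[T,t_R]$ at which $\|q\|=R_2$.

At $t_R$ we have $q^\top\dot q\ge0$, so $P(t_R)\ge\kappa R-C$ by connectivity. Also $|Q|\le C\sqrt{\|q\|}$ at all times. Integrating (19) over $[t_R',t_R]$ gives
$$\kappa R-C\sqrt R\le C_T+CR\int_T^\infty(D+\|\xi\|)\,dt .$$
Here $\kappa$ and $C$ depend on neither $T$ nor $R$, and $C_T$ does not depend on $R$. Choose $T$ so that the last term is at most $\kappa R/2$, and let $R\to\infty$. This is a contradiction.

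*Step 4: convergence.* Since $q$ is bounded, Lemma 2 gives $g_a\to g_a^*$ for all links, and (15) gives $D\ge\kappa\|\dot q\|^2$. Define
$$W=\tfrac12\|\dot q\|^2+k_p\sum_aw_a\ln\frac2{1+c_a},\qquad w_a=\frac{\ell_a}{\eta_a+\rho_a}.$$
From $\dot\eta_a=\dot d_a/\delta_a$, (5) and (15), we have $\kappa\le w_a\le C$ and $|\dot w_a|\le C\|\dot q\|$. By (8),
$$\dot W=-D+k_p\sum_a\dot w_a\ln\frac2{1+c_a}+\xi^\top\dot q-\varepsilon\dot Z. \tag{20}$$
Thus $\dot W$ is bounded above, while $W\ge0$ and $\int_{t-1}^tW\to0$. It follows that $W\to0$, and so $\dot q\to0$. ∎

### E. Proof of Theorem 1

*Item 1).* By Lemmas 1 and 3, $P$ is bounded and $q^\top\xi$ is integrable. Since $\varepsilon=0$, (13) shows that every $\lambda_a$ is integrable. By (10), the gap of each link has a positive lower bound. Unlinked pairs satisfy $d_{ij}>\Delta_{ij}$. Hence each $\phi_a$ is bounded, and Lemmas 1 and 3 bound all other terms of (3)–(5).

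*Items 2) and 3).* The following estimate uses only Lemmas 1 and 3 and a positive lower bound on the gaps. We keep $\varepsilon$ in it for later use.

Let $\mathcal N$ be the subspace of all $x$ with $\pi_{g_a^*}x_a=0$ on every link. Let $y$ be the orthogonal projection of $q$ onto $\mathcal N^\perp$. Then $\|y\|^2$ is comparable to $\sum_a\|\pi_{g_a^*}e_a\|^2$. For large $t$, it is therefore comparable to $\sum_a(1-c_a)$, and $W$ is comparable to $\|\dot q\|^2+\|y\|^2$. In particular $y\to0$.

Since $q-y\in\mathcal N$, we have $y_a=e_a-\sigma_ag_a^*$, where $\sigma_a=\ell_ac_a-g_a^{*\top}y_a\ge r/2$ for large $t$. Consequently,
$$\sum_ay_a^\top b_a=-\sum_a\sigma_a\frac{1-c_a}{\eta_a+\rho_a}\le-\kappa\|y\|^2 .$$
The lower bound on the gaps gives $\|\dot g_a\|+|f_a^B|\le C\|\dot q\|$. With $\omega=\|\xi\|+\varepsilon$, equations (8) and (20) yield
$$\frac d{dt}(y^\top\dot q)\le-\kappa\|y\|^2+C\|\dot q\|^2+C\omega\|y\|,$$
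$$\dot W\le-\kappa\|\dot q\|^2+C\|\dot q\|\|y\|^2+C\omega\|\dot q\| .$$
For small $\nu>0$, the function $\widetilde W=W+\nu y^\top\dot q$ is comparable to $W$. Since $\dot q\to0$, there are $\alpha>0$ and $T_2$ such that
$$\frac d{dt}\widetilde W\le-2\alpha\widetilde W+C\omega\widetilde W^{1/2}\qquad(t\ge T_2).$$
Hence
$$\|\dot q(t)\|+\|y(t)\|\le Ce^{-\alpha t}+C\int_{T_2}^te^{-\alpha(t-\tau)}\omega(\tau)\,d\tau . \tag{21}$$

For $k_s=0$, the function $\omega$ is integrable, and so is $\|\dot q\|$. Thus $q$ has a limit $q^\infty$, whose bearings on the links are the desired ones by Lemma 3. Under rigidity, $q^\infty=sq^*$, and $s>0$ because $g_a\to g_a^*$. If $\xi$ vanishes after some time, (21) gives exponential decay. ∎

### F. Proof of Theorem 2

*Item 1).* Here $\xi=0$ after $T_0$. Put $s=\ell_{21}/\ell_{21}^*$. Lemma 3 and rigidity give $q-sq^*\to0$ and $\dot q\to0$. Hence
$$P=G(s)+o(1),\qquad G(s):=k_o\sum_a\Phi_a(s\ell_a^*),$$
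and $G$ is continuous and strictly increasing.

Fix $\gamma>0$. For large $t$, the inequality $P\le G(1)-\gamma$ forces $s$ to lie below 1 by a fixed amount. Equation (13) then gives $\dot P\ge-\varepsilon h\ell_{21}\ge\kappa_\gamma\varepsilon$ with $\kappa_\gamma>0$. Since $\int^\infty\varepsilon=\infty$, the function $P$ eventually reaches $G(1)-\gamma$ and never falls below it again.

Thus $\liminf s\ge1$, and $\liminf d_{ij}\ge\ell_{ij}^*-r>0$ for all pairs. With Lemmas 1 and 3, this proves item 1).

*Item 2).* Estimate (21) now applies and gives $\|\dot q\|+\|y\|=O(\varepsilon)$, so $W=O(\varepsilon^2)$. Using (20) and $\frac d{dt}(1/\varepsilon)=1/k_s$, we get
$$\frac d{dt}\Big(\frac W\varepsilon+Z\Big)=-\frac D\varepsilon+O(\varepsilon^2).$$
The function in parentheses is nonnegative and $\varepsilon^2$ is integrable. Hence $D/\varepsilon$ is integrable and $Z$ converges. By continuity, $\ell_{21}$ converges as well, and $h$ has a limit $h_\infty$.

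The Cauchy–Schwarz inequality gives
$$\int_{T_2}^t\|\dot q\|\le C\Big(\int_{T_2}^t\frac D\varepsilon\Big)^{1/2}\Big(\int_{T_2}^t\varepsilon\Big)^{1/2}=O(\sqrt{\ln t}).$$
Since $\lambda_a\le C\|\dot q\|$ and $P$ is bounded, (13) implies $\int_{T_2}^t\varepsilon h\ell_{21}=O(\sqrt{\ln t})$. If $h_\infty\ne0$, the absolute value of this integral would grow like $\ln t$. So $h_\infty=0$, which gives $s\to1$ and $q\to q^*$. ∎

### G. Proof of Proposition 1

Let $V=\sum_ak_a(\ell_a-e_a^\top g_a^*)$. Along safe solutions of (7), the function $\frac12\|\dot q\|^2+V$ is nonincreasing.

Consider the contact configuration $\bar q$ given by $\bar q_2=(1,0)$ and $\bar q_3=(1/2,\sqrt3/2)$. Near $\bar q$, use the three side lengths and the polar angle $\theta$ of $q_2$ as coordinates. Direct computation at $\bar q$ gives
$$\nabla V=\Big(\frac12+\frac1{\sqrt2}+\frac1{\sqrt6}\Big)\nabla\ell_{21}+\Big(1-\sqrt{\frac23}\Big)(\nabla\ell_{31}+\nabla\ell_{32}).$$
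So $V$ is strictly increasing in each side length near $\bar q$. When all three lengths equal 1,
$$V=\frac94-\Big(\frac{\sqrt3-1}{\sqrt2}-\frac14\Big)\cos\theta,$$
which has a strict minimum at $\theta=0$. Thus $\bar q$ is a strict local minimum of $V$ on the set where all $\ell_a\ge1$.

Take a small closed ball around $\bar q$ on which $c_{21}<0$ and this minimum is strict. On the part of its boundary where all $\ell_a\ge1$, we have $V\ge V(\bar q)+\gamma$ for some $\gamma>0$. The safe initial states inside the ball with $\frac12\|\dot q\|^2+V<V(\bar q)+\gamma$ form a nonempty open set. Their solutions cannot leave the ball, so $g_{21}$ does not converge to $g_{21}^*$. ∎
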